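\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\T}{\top}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\def\va{{\bm a}} \def\vb{{\bm b}} \def\vp{{\bm p}} \def\vr{{\bm r}}
\def\vw{{\bm w}} \def\vx{{\bm x}} \def\vz{{\bm z}} \def\vzero{{\bm 0}}
\def\vbeta{{\bm\beta}} \def\mSigma{{\bm\Sigma}} \def\mPhi{{\bm\Phi}} \def\mDelta{{\bm\Delta}}
\def\mF{{\bm F}} \def\mG{{\bm G}} \def\mI{{\bm I}} \def\mM{{\bm M}}
\def\mU{{\bm U}} \def\mV{{\bm V}} \def\mW{{\bm W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
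\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\title{Why Do Bias-Free ReLU Networks Learn Like\\ Linear Networks on Symmetric Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang, Saxe, and Latham that a two-layer bias-free (leaky) ReLU network, trained on symmetric data from balanced rank-one weights, follows the trajectory of a linear network up to a rescaling of weights and time. The proof rests on one identity: an odd error signal moves the weights of a ReLU network exactly as it moves those of a linear network, up to a constant factor. We apply this identity to the error of the linear network, which is always odd. Both layers and both the square and logistic losses are then handled at once, with no case analysis over inputs or neurons. The same equation that verifies the trajectory also shows that it is unique, which the original proof leaves implicit.
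\end{abstract}

\section{Introduction}
Nonlinear networks whose training can be described exactly are rare, and each example is most useful when its mechanism is easy to see. One example is the main theorem of \citet[Theorem~8]{zhang25}. If the input distribution is even, the target is odd, and the initial weights are rank-one and balanced, then a two-layer bias-free (leaky) ReLU network is a rescaled linear network throughout training. Results about linear networks therefore transfer to these ReLU networks.

We reprove this theorem by starting from the linear network. Its error is an odd function of the input at every time, so we can regard that error as a known odd signal. Driven by an odd signal, every ReLU neuron obeys the same linear differential equation, whichever inputs activate it. The solution of this equation keeps the even part of the network at zero, so the signal is also the error of the ReLU network. The argument needs only uniqueness for linear differential equations and Gr\"onwall's inequality. The paper is organized as follows:
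\begin{itemize}
\item Section~\ref{sec:sym} proves the identity for odd signals;
\item Section~\ref{sec:equiv} deduces the full theorem, including uniqueness of the trajectory;
\item Section~\ref{sec:discuss}, on which the proof does not depend, examines the derivative of the activation at zero and extends the equivalence to other initial weights and to finite learning rates.
\end{itemize}

\subsection{Related Work}
\citet[Appendix~C.2]{zhang25} gave the only earlier proof of the theorem that we know of. They compute data statistics on half spaces, split the inputs by half space and the neurons by sign, and evaluate the gradient block by block for each layer and each loss. A matrix conservation law and a rank argument then show that the reduced dynamics keeps the weights rank-one. Our Lemma~\ref{lem:odd} replaces all of the half-space and block calculations, and the rank-one form follows from linearity. Their reduced dynamics is derived at rank-one weights, so one must still exclude a second solution that leaves these weights. Our proof includes that step. We borrow from their expressivity result the splitting of the activation into linear and even parts, which they trace to \citet{ghorbani21} and \citet{martinelli24}.

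\citet[Section~5.1]{lyu21} paired $\vx$ with $-\vx$ to show that, near zero weights, all neurons approximately obey one linear equation. The same calculation appears in \citet[Lemma~14 and Appendix~C.1]{zhang25}. It is Lemma~\ref{lem:odd} with the labels as the signal, so the pairing is not new. What we add is the choice of signal: using the error of the linear network at time $t$ turns this early-phase approximation into an exact description of the whole trajectory.

\citet[Sections~2 and~3]{hajjar23} showed that infinitely wide ReLU networks have linear dynamics on odd targets. They use the sign symmetry of the loss that we use below, and note that square and logistic loss both have it. Their argument requires a unique flow and a distribution of neurons that is invariant under negation. The weights considered here need not have this invariance; the second layer may be $[5,-3,-4]$, for example.

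A proof could also be assembled by merging proportional neurons into two \citep{lyu21,zhang25saddle} and then applying the negation symmetry. Both steps rely on uniqueness of a nonsmooth flow. This can fail for ReLU networks on finite data, and \citet[Assumption~4.6]{lyu21} take it as a hypothesis. Our proof needs neither step. It does use two familiar properties of linear networks, each rederived in a line: proportional neurons stay proportional \citep[e.g.,][Theorem~3]{zhang25saddle}, and balanced layers stay balanced \citep{saxe14,du18}.

\section{Preliminaries}
\textbf{Notations}: We write $\avg{\cdot}$ for the average over the data and $\|\cdot\|$ for the Euclidean or Frobenius norm. The product $\odot$, the absolute value, and the activation act entry by entry.

\subsection{Two-Layer Networks}
Fix $\alpha\in[0,1]$ and put $c=(\alpha+1)/2$. The network is
\begin{align}\label{eq:net}
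f(\vx;\mW)=\mW_2\,\sigma(\mW_1\vx),\qquad \sigma(z)=\max(z,\alpha z)=cz+(1-c)|z|,
\end{align}
with $\mW_1\in\sR^{H\times D}$ and $\mW_2\in\sR^{1\times H}$. We collect the weights in the $H\times(D+1)$ matrix $\mW=[\mW_1,\ \mW_2^\T]$, which has one row per neuron. The gradient with respect to $\mW$ is
\begin{align}\label{eq:grad}
\nabla f(\vx;\mW)=\left[\left(\sigma'(\mW_1\vx)\odot\mW_2^\T\right)\vx^\T,\ \ \sigma(\mW_1\vx)\right],\qquad \sigma'(z)=c+(1-c)\sign z,
\end{align}
where $\sign 0=0$. Since $\sigma(0)=0$ and $|\sigma'|\le1$, any weights with $\|\mU\|,\|\mV\|\le R$ satisfy
\begin{align}\label{eq:bounds}
\|\nabla f(\vx;\mU)\|\le R\|\vx\|,\qquad |f(\vx;\mU)-f(\vx;\mV)|\le 2R\|\vx\|\,\|\mU-\mV\|.
\end{align}

\begin{remark}
Nothing is lost by taking $\sigma'(0)=c$. The proof of \citet{zhang25} assigns probability $1/2$ to every open half space, and for such data the value is irrelevant. On finite data, every other value makes the theorem false. See Proposition~\ref{prop:kink}.
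\end{remark}

\subsection{Gradient Flow}
The loss is $\Ls=\avg{\ell(y,f)}$, where $\ell(y,\hat y)$ is the square loss $(y-\hat y)^2/2$ or the logistic loss $\ln(1+\exp(-y\hat y))$. The data may be any finite set, or any distribution with finite second moments and, for logistic loss, bounded labels. Let $\mSigma=\avg{\vx\vx^\T}$ and $\vbeta=\avg{y\vx}$. The \emph{error} $e=-\partial\ell/\partial\hat y$ equals $y-\hat y$ or $y/(1+\exp(y\hat y))$. In both cases there is a constant $\lambda$ such that
\begin{align}\label{eq:error}
e(-y,-\hat y)=-e(y,\hat y),\qquad |e(y,\hat y)-e(y,\hat y')|\le\lambda|\hat y-\hat y'|.
\end{align}
Gradient flow with time constant $\tau$ is
\begin{align}\label{eq:flow}
\tau\dot\mW=\mF(\mW),\qquad \mF(\mW)=\avg{e(y,f(\vx;\mW))\,\nabla f(\vx;\mW)}.
\end{align}
Since $\mF$ can be discontinuous, we admit as a solution any locally absolutely continuous curve that satisfies \eqref{eq:flow} at almost every time.

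The linear network $f^\lin(\vx;\mW^\lin)=\mW_2^\lin\mW_1^\lin\vx$ is the case $\alpha=1$. Its trajectory $\mW^\lin(t)$ is well defined for all $t\ge0$, because its vector field is locally Lipschitz and $\tau\int_0^t\|\dot\mW^\lin\|^2$ is at most the initial loss.

\section{Learning Dynamics}
\subsection{Symmetric Datasets}\label{sec:sym}
\begin{condition}\label{cond:sym}
The inputs $\vx$ and $-\vx$ have the same distribution, and $y(-\vx)=-y(\vx)$.
\end{condition}

On such data, the even part of the activation contributes nothing to the response to an odd signal.

\begin{lemma}\label{lem:odd}
Under Condition~\ref{cond:sym}, let $\phi(\vx)$ be odd and square integrable. Then, for all weights $\mU$,
\begin{align}\label{eq:odd}
\avg{\phi(\vx)\nabla f(\vx;\mU)}=c\,\mU\mM,\qquad\text{where }\ 
\mM=\begin{bmatrix}\vzero&\vb\\ \vb^\T&0\end{bmatrix},\quad \vb=\avg{\phi(\vx)\,\vx}.
\end{align}
\end{lemma}
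\begin{proof}
By \eqref{eq:net} and \eqref{eq:grad}, $\nabla f(\vx;\mU)$ is $c\,[\mU_2^\T\vx^\T,\ \mU_1\vx]$ plus an even function of $\vx$. The product of $\phi$ with an even function averages to zero. What remains is $c\,[\mU_2^\T\vb^\T,\ \mU_1\vb]=c\,\mU\mM$.
\end{proof}

\subsection{Equivalence to Linear Networks}\label{sec:equiv}
\begin{assumption}\label{ass:rank1}
The weights satisfy $\mW_1=\mW_2^\T\vr^\T$ for some unit vector $\vr$, and $\|\max(\mW_2,0)\|=\|\max(-\mW_2,0)\|$.
\end{assumption}

With $\va=\mW_2^\T$, these two requirements read $\mW=\va\,[\vr^\T,\ 1]$ and $\va^\T|\va|=0$.

\begin{theorem}[{\citealp[Theorem~8]{zhang25}}]\label{thm:main}
Let the loss be square or logistic, let the data satisfy Condition~\ref{cond:sym}, and let $\mW(0)=c^{-1/2}\,\mW^\lin(0)$ satisfy Assumption~\ref{ass:rank1}. Then \eqref{eq:flow} has exactly one solution starting at $\mW(0)$. At every time $t\ge0$ it satisfies Assumption~\ref{ass:rank1}, and
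\begin{align}
f(\vx;\mW(t))&=f^\lin\!\left(\vx;\mW^\lin(ct)\right)\quad\text{for all }\vx\in\sR^D,\label{eq:same-f}\\
\mW(t)&=c^{-1/2}\,\mW^\lin(ct).\label{eq:same-W}
\end{align}
Along this solution the dynamics takes the form
\begin{align}\label{eq:reduced}
\tau\dot\mW_1=c\,\mW_2^\T\vb^\T,\qquad \tau\dot\mW_2=c\,\vb^\T\mW_1^\T,\qquad \vb=\avg{e(y,c\,\mW_2\mW_1\vx)\,\vx}.
\end{align}
For square loss $\vb^\T=\vbeta^\T-c\,\mW_2\mW_1\mSigma$, so \eqref{eq:reduced} is
\begin{align*}
\tau\dot\mW_1=c\,\mW_2^\T\vbeta^\T-c^2\,\mW_2^\T\mW_2\mW_1\mSigma,\qquad
\tau\dot\mW_2=c\,\vbeta^\T\mW_1^\T-c^2\,\mW_2\mW_1\mSigma\mW_1^\T.
\end{align*}
\end{theorem}

\begin{proof}
Let $\mV(t)=c^{-1/2}\,\mW^\lin(ct)$. At time $ct$ the linear network outputs $c\,\mV_2(t)\mV_1(t)\vx$, and its error $\phi_t(\vx)=e(y(\vx),c\,\mV_2(t)\mV_1(t)\vx)$ is odd by \eqref{eq:error}. Define $\vb(t)$ and $\mM(t)$ from $\phi_t$ as in \eqref{eq:odd}; they are continuous in $t$. After rescaling, the flow of the linear network is
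\begin{align}\label{eq:V}
\tau\dot\mV=c\,\mV\mM(t),\qquad \mV(0)=\va\,[\vr^\T,\ 1],\qquad \va=\mW_2(0)^\T.
\end{align}

\underline{Part 1:} \emph{With weights $\mV(t)$, the ReLU network is linear.} We read \eqref{eq:V} as a linear equation with given coefficients, obeyed by each row. By uniqueness for linear equations, $\mV=\va\,[\vp^\T,\ q]$, where $(\vp,q)$ is the nowhere vanishing solution of
\begin{align*}
\tau\dot\vp=c\,q\,\vb,\qquad \tau\dot q=c\,\vb^\T\vp,\qquad (\vp(0),q(0))=(\vr,1).
\end{align*}
Since $\vp^\T\dot\vp=q\dot q$, we have $\|\vp\|=|q|$, so $q$ is never zero. Thus $\mV(t)$ satisfies Assumption~\ref{ass:rank1}, with second layer $q\va^\T$ and unit vector $\vp/q$. Because $\va^\T|\va|=0$,
\begin{align}\label{eq:linear}
f(\vx;\mV)=c\,\mV_2\mV_1\vx+(1-c)\,q\,|\vp^\T\vx|\;\va^\T|\va|=c\,\mV_2\mV_1\vx.
\end{align}

\underline{Part 2:} \emph{$\mV$ is the only solution of the ReLU flow.} By \eqref{eq:linear}, $\phi_t=e(y,f(\vx;\mV(t)))$. Lemma~\ref{lem:odd} therefore gives, for all weights $\mU$,
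\begin{align}\label{eq:key}
\mF(\mU)=c\,\mU\mM(t)+\avg{\big[e(y,f(\vx;\mU))-e(y,f(\vx;\mV(t)))\big]\,\nabla f(\vx;\mU)}.
\end{align}
The average vanishes at $\mU=\mV(t)$, so $\mV$ solves \eqref{eq:flow}. Moreover, if $R$ bounds $\|\mU\|$, $\|\mV(t)\|$ and $\|\mM(t)\|$, then \eqref{eq:key}, \eqref{eq:bounds} and \eqref{eq:error} give
\begin{align}\label{eq:calm}
\|\mF(\mU)-\mF(\mV(t))\|\le K\,\|\mU-\mV(t)\|,\qquad K=R+2\lambda R^2\Tr\mSigma.
\end{align}
Let $\mW$ be any solution with $\mW(0)=\mV(0)$. On a compact time interval a single $R$ suffices, so $\tau\|\mW(t)-\mV(t)\|\le K\int_0^t\|\mW(s)-\mV(s)\|\,ds$. Gr\"onwall's inequality gives $\mW=\mV$, which is \eqref{eq:same-W}. Equations \eqref{eq:linear} and \eqref{eq:V} now become \eqref{eq:same-f} and \eqref{eq:reduced}.
\end{proof}

\section{Discussion}\label{sec:discuss}
\subsection{The Derivative at Zero}
With finitely many samples, an input can lie exactly on the kink of a neuron, and \eqref{eq:flow} then depends on $\sigma'(0)$. One can avoid choosing a value by using the Clarke subdifferential $\partial\Ls(\mU)$ \citep{clarke75}, the convex hull of all limits of $\nabla\Ls(\mU_n)$ along points of differentiability $\mU_n\to\mU$. The next proposition, proved in Appendix~\ref{app:kink}, compares these options.

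\begin{proposition}\label{prop:kink}
The value of $\sigma'(0)$ affects Theorem~\ref{thm:main} as follows.
\begin{enumerate}
\item If every hyperplane through the origin has probability zero, the theorem holds for any value.
\item For each value $\kappa\ne c$, there is a six-point dataset with square loss that meets the hypotheses of the theorem and has a solution violating \eqref{eq:same-W}.
\item The theorem holds, with no extra condition on the data, if \eqref{eq:flow} is replaced by $\tau\dot\mW\in-\partial\Ls(\mW)$.
\end{enumerate}
\end{proposition}

\subsection{Initialization and Learning Rate}
In proving the equivalence, we used the rank-one form only to cancel the even part in \eqref{eq:linear}. A weaker requirement achieves this, in discrete as well as continuous time.

\begin{corollary}\label{cor:general}
In Theorem~\ref{thm:main}, replace Assumption~\ref{ass:rank1} by
\begin{align}\label{eq:general}
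\mW^\T|\mW\vz|=\vzero\qquad\text{for all }\vz\in\sR^{D+1}.
\end{align}
The resulting statement is true. Under the same hypotheses, if the ReLU and linear networks are trained by gradient descent with learning rates $\eta$ and $c\eta$, for any $\eta>0$, then $\mW_k=c^{-1/2}\,\mW^\lin_k$ at every step $k$ and the two networks compute the same function.
\end{corollary}

The proof is in Appendix~\ref{app:general}. Equation~\eqref{eq:general} holds under Assumption~\ref{ass:rank1}. It also holds for weights of any rank whose rows come in opposite pairs, as in the ``looks linear'' initialization of \citet{balduzzi17}. The latter case is the finite-width form of the symmetry used by \citet{hajjar23}, so one argument covers both settings. Independent random weights generally violate \eqref{eq:general}, and we make no claim about them.

\begin{thebibliography}{10}
\bibitem[Balduzzi et~al.(2017)]{balduzzi17}
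D.~Balduzzi, M.~Frean, L.~Leary, J.~P. Lewis, K.~W.-D. Ma, and B.~McWilliams.
The shattered gradients problem: If resnets are the answer, then what is the question?
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Clarke(1975)]{clarke75}
F.~H. Clarke.
Generalized gradients and applications.
\emph{Transactions of the American Mathematical Society}, 205:247--262, 1975.

\bibitem[Du et~al.(2018)]{du18}
S.~S. Du, W.~Hu, and J.~D. Lee.
Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Ghorbani et~al.(2021)]{ghorbani21}
B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari.
Linearized two-layers neural networks in high dimension.
\emph{Annals of Statistics}, 49(2):1029--1054, 2021.

\bibitem[Hajjar and Chizat(2023)]{hajjar23}
K.~Hajjar and L.~Chizat.
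On the symmetries in the dynamics of wide two-layer neural networks.
\emph{Electronic Research Archive}, 31(4):2175--2212, 2023. arXiv:2211.08771.

\bibitem[Lyu et~al.(2021)]{lyu21}
K.~Lyu, Z.~Li, R.~Wang, and S.~Arora.
Gradient descent on two-layer nets: Margin maximization and simplicity bias.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2110.13905.

\bibitem[Martinelli et~al.(2024)]{martinelli24}
F.~Martinelli, B.~\c{S}im\c{s}ek, W.~Gerstner, and J.~Brea.
Expand-and-cluster: Parameter recovery of neural networks.
In \emph{International Conference on Machine Learning}, 2024.

\bibitem[Saxe et~al.(2014)]{saxe14}
A.~M. Saxe, J.~L. McClelland, and S.~Ganguli.
Exact solutions to the nonlinear dynamics of learning in deep linear neural networks.
In \emph{International Conference on Learning Representations}, 2014.

\bibitem[Zhang et~al.(2025a)]{zhang25}
Y.~Zhang, A.~Saxe, and P.~E. Latham.
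When are bias-free ReLU networks effectively linear networks?
\emph{Transactions on Machine Learning Research}, 2025. arXiv:2406.12615.

\bibitem[Zhang et~al.(2025b)]{zhang25saddle}
Y.~Zhang, A.~Saxe, and P.~E. Latham.
Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures.
arXiv:2512.20607, 2025.
\end{thebibliography}

\appendix
\section{Effect of the Derivative at Zero}\label{app:kink}
We keep the notation from the proof of Theorem~\ref{thm:main}, and write $[\vw_{1h}^\T,\ w_{2h}]$ for row $h$ of $\mW$.

\begin{proof}[Proof of Proposition~\ref{prop:kink}]
\underline{Part 1:} Fix any value of $\sigma'(0)$. When hyperplanes have probability zero, this value affects the velocity of row $h$ only if $\vw_{1h}=\vzero$ and $w_{2h}\neq0$. No row $a_h[\vp^\T,\ q]$ of $\mV$ has this form, so $\mV$ is still a solution.

Let $\mW$ be another. On compact time intervals the speed of each row is at most a constant times its norm, so rows with $a_h=0$ stay zero. Until one of the remaining $\vw_{1h}$ first vanishes, $\mW$ solves \eqref{eq:flow} with $\sigma'(0)=c$, and hence equals $\mV$. Since $a_h\vp$ never vanishes, continuity shows that there is no such time.

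\underline{Part 2:} Take $H=D=2$, $\va=(1,-1)$ and $\vr=(1,0)$, so that $f(\vx;\mW(0))=2cx_1$. Use the inputs $(1,1)$, $(-1,1)$, $(0,1)$ and their negatives. Choose odd labels so that the initial errors $y-2cx_1$ at the three listed inputs are $\kappa$, $\kappa$, $-2c$. The sum $\sigma'(z)+\sigma'(-z)$ equals $2c$ for $z\ne0$ and $2\kappa$ for $z=0$. Pairing opposite inputs gives, at $\mW(0)$,
\begin{align*}
6\tau\dot\vw_{1h}=a_h\big[2c\kappa\,(1,1)+2c\kappa\,(-1,1)-4c\kappa\,(0,1)\big]=\vzero,\qquad
6\tau\dot w_{2h}=2c\,a_h(\kappa-\kappa)=0.
\end{align*}
The constant curve is therefore a solution. The linear network moves, because $\vb(0)=\frac23(0,\kappa-c)\ne\vzero$.

\underline{Part 3:} Both losses have $|e(y,\hat y)|\le|y|+|\hat y|$. By \eqref{eq:bounds}, on bounded sets of weights the difference quotients of $\ell(y,f(\vx;\cdot))$ are dominated by a multiple of the integrable function $(|y|+\|\vx\|)\|\vx\|$. In particular $\Ls$ is locally Lipschitz, so $\partial\Ls$ is nonempty everywhere.

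The one-sided derivative of $\sigma$ at $0$ in direction $\delta$ is $c\delta+(1-c)|\delta|$, and the second term cancels in a symmetric difference. The chain rule for one-sided derivatives and dominated convergence thus give, for all $\mU$ and $\mDelta$,
\begin{align*}
\lim_{s\to0}\frac{\Ls(\mU+s\mDelta)-\Ls(\mU-s\mDelta)}{2s}=-\Tr\!\left(\mF(\mU)^\T\mDelta\right).
\end{align*}
Hence $\nabla\Ls=-\mF$ wherever $\Ls$ is differentiable. The bound \eqref{eq:calm} passes to limits and convex combinations, so for $\|\mU\|<R$,
\begin{align*}
\|\mG-\mF(\mV(t))\|\le K\|\mU-\mV(t)\|\qquad\text{for all }\mG\in-\partial\Ls(\mU).
\end{align*}
Taking $\mU=\mV(t)$ shows that $-\partial\Ls(\mV(t))=\{\mF(\mV(t))\}$, so $\mV$ solves the inclusion. Gr\"onwall's inequality gives uniqueness as before.
\end{proof}

\section{Effect of Initialization and Learning Rate}\label{app:general}
\begin{proof}[Proof of Corollary~\ref{cor:general}]
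Suppose that $\mU$ satisfies \eqref{eq:general}. Then so does $\mU\mPhi$ for every square matrix $\mPhi$, since $(\mU\mPhi)^\T|\mU\mPhi\vz|=\mPhi^\T\mU^\T|\mU(\mPhi\vz)|=\vzero$. Also, the last entry of \eqref{eq:general} at $\vz=(\vx,0)$ says that $\mU_2|\mU_1\vx|=0$, so $f(\vx;\mU)=c\,\mU_2\mU_1\vx$.

For gradient flow, the linear equation $\tau\dot\mV=c\,\mV\mM(t)$ gives $\mV(t)=\mV(0)\mPhi(t)$, where $\mPhi$ is its fundamental matrix. Hence $\mV(t)$ satisfies \eqref{eq:general} and $f(\vx;\mV)=c\,\mV_2\mV_1\vx$. Part~2 of the proof of Theorem~\ref{thm:main} then applies unchanged.

For gradient descent, let the subscript $k$ denote the step. Put $\mV_k=c^{-1/2}\,\mW_k^\lin$, and define $\mM_k$ from the error of the linear network at step $k$. Then $\mV_{k+1}=\mV_k(\mI+c\eta\mM_k)$, so every $\mV_k$ satisfies \eqref{eq:general}. The ReLU network with weights $\mV_k$ therefore has the same output and the same error as the linear network. Lemma~\ref{lem:odd} gives $\mF(\mV_k)=c\,\mV_k\mM_k$, so $\mV_{k+1}=\mV_k+\eta\mF(\mV_k)$. This is the update of the ReLU network, and $\mW_k=\mV_k$ follows by induction.
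\end{proof}

\end{document}
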